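# Prudence: Optimal Consistency–Robustness Tradeoffs for Switch Buffer Sharing with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions of packet drops let a drop-tail switch imitate the push-out algorithm Longest Queue Drop (LQD). Credence (Addanki, Pacut and Schmid) does so with competitive ratio $\min(1.707\,\eta,N)$, where $\eta$ is the prediction error and $N$ is the number of ports. Its authors asked whether consistency and robustness can both be improved, and whether they trade off.

We determine the tradeoff. For a buffer of size $B$, let $m=\min(N,B)$ and $z=(1+1/\varepsilon)\ln m$, where $\varepsilon\ge 1/(m-1)$. Our algorithm, Prudence, gives up a factor $1+\varepsilon$ against the predicted solution and is $O(z/\ln z)$-competitive under arbitrary predictions. A matching lower bound holds even for randomized algorithms. When $1+1/\varepsilon=m^{o(1)}$, the optimal robustness is $(1+o(1))\,z/\ln z$. In particular, a deterministic algorithm achieves $\min(1.7\,\eta,\ O(\log N/\log\log N))$ with the oracle and error function of Credence. Some loss is unavoidable, since matching LQD exactly forces robustness $\Omega(m)$.

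## 1 Introduction

The output ports of a switch compete for one packet buffer. A **push-out** algorithm may evict stored packets, and LQD uses this ability to reach a constant competitive ratio [3]. A **drop-tail** algorithm decides irrevocably on arrival. The drop-tail algorithm Harmonic is $(\ln N+2)$-competitive [2, 9].

Credence [1] augments a drop-tail switch with predictions of LQD's drops. The constant in its ratio $\min(1.707\,\eta,N)$ comes from the analysis of LQD. That analysis has since been repaired and sharpened, to $1.683652$ [5] and then to $\rho=1.6748$ [4]. These advances do not affect the robustness $N$. This leaves the question raised in [1, §6.2]: how much protection against bad predictions can a switch have while keeping the benefit of good ones?

We answer this question with matching bounds. Table 1 compares the guarantees.

| Algorithm | Competitive ratio |
|---|---|
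| Harmonic [2, 9] | $\ln N+2$ |
| Credence [1], updated by [4] | $\min(\rho\eta,\ N)$ |
| Random choice between the two, in expectation | $\min((1+\varepsilon)\rho\eta,\ \lambda(\ln N+2))$ |
| **Prudence** | $\min\left((1+\varepsilon)\rho\eta,\ (1+o(1))\frac{\lambda\ln m}{\ln(\lambda\ln m)}\right)$ |
| **Lower bound on robustness** | $(1-o(1))\frac{\lambda\ln m}{\ln(\lambda\ln m)}$ |

*Table 1: Here $\lambda=1+1/\varepsilon$. The last two rows assume $m\to\infty$ and $\lambda=m^{o(1)}$, in which case Prudence is deterministic.*

Our contributions are:

- An algorithm that keeps a $1/(1+\varepsilon)$ fraction of the throughput of any deterministic prediction-following drop-tail policy, with robustness $O(z/\ln z)$. If the oracle predicts the drops of an optimal solution, its consistency is $1+\varepsilon$.
- A matching lower bound for randomized algorithms and predictions of any form.
- Proofs that exact agreement with LQD costs robustness $\Omega(m)$, and that linear dependence on $\eta$ is necessary.

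## 2 Motivation

We recall the setting (§2.1) and explain why existing safeguards are insufficient (§2.2).

### 2.1 Online Buffer Sharing with Predictions

**Buffer model:** We use the discrete-time model of [1], detailed in Appendix A. In each slot, packets arrive and then every nonempty queue transmits one packet. We write $ALG(\sigma)$ for the number of packets an algorithm transmits on input $\sigma$, and $OPT(\sigma)$ for the offline optimum. As in [1], competitive ratios have no additive term. Throughout,
$$m=\min(N,B)\ge16,\qquad \lambda=1+1/\varepsilon,\qquad z=\lambda\ln m .$$
Note that $1/(1+\varepsilon)=1-1/\lambda$.

**Predictions:** Every packet carries a label, *accept* or *drop*. An *advisor* $F$ is any deterministic online drop-tail algorithm that may read the labels. The *standard advisor* discards the packets labeled *drop* and runs the algorithm FollowLQD of [1] on the rest. For this advisor, put
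$$\eta=\frac{LQD(\sigma)}{F(\sigma)},\qquad \eta^*=\frac{OPT(\sigma)}{F(\sigma)} .$$
The first quantity is the error function of [1, Definition 1]. Correct predictions of LQD's drops give $\eta=1$. Correct predictions of an optimal solution's drops give $\eta^*=1$.

**Definition 1.** An algorithm is *$\beta$-robust* if $OPT(\sigma)\le\beta\,\mathbb E[ALG(\sigma)]$ for all inputs and labels. It is *$(1+\varepsilon)$-faithful* if every input has some labeling under which $\mathbb E[ALG(\sigma)]\ge LQD(\sigma)/(1+\varepsilon)$.

Faithfulness is a weak requirement, which strengthens our lower bounds. It holds whenever perfect predictions bring an algorithm within a factor $1+\varepsilon$ of either LQD or OPT.

### 2.2 Drawbacks of Existing Approaches

**A single safeguard → linear loss:** Credence overrides the oracle only while all queues are shorter than $B/N$. For $B\ge N$, a full-rate burst of $B$ packets to one port, all labeled *drop*, earns it only $O(B/N)$ packets.

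**A coin flip → suboptimal robustness:** One can run Harmonic with probability $1/\lambda$ and Credence otherwise. The resulting guarantee holds only in expectation, and exceeds the optimal robustness by a factor $\Omega(\ln z)$.

**A union of two policies → overflow:** One can also split the memory between two simulated policies and admit whatever either admits. Each simulation then assumes the full service rate of a port, so the real queue can outgrow both together.

■ ***Takeaway.*** *A safeguard must protect queues of every length, and must share port capacity as well as memory with the advisor.*

## 3 Robust Prediction-Augmented Buffer Sharing

### 3.1 Overview

Prudence simulates two switches. The *follower* keeps a $1-1/\lambda$ fraction of the advisor's packets, in about that fraction of the memory. The *reserve* ignores predictions and uses the remaining memory. The threshold of each real queue is the **maximum** of its two simulated lengths. The use of simulated queue lengths as thresholds is due to Credence [1].

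### 3.2 Prudence

**Follower:** Let $\theta=1-1/\lambda$ and $H=\lceil\sqrt B\rceil$. A packet that the advisor accepts in slot $t$ at queue position $\pi$ leaves the advisor in slot $t+\pi-1$. Call the packet *low* if $\pi\le2H$, and *high* otherwise. Group the low packets by departure slot and the high packets by port. The follower accepts the $i$-th packet of a group exactly when $\lceil\theta i\rceil>\lceil\theta(i-1)\rceil$.

**Reserve:** Given integers $r\ge2$ and $g\ge1$, set
$$K=\lceil\log_r m\rceil+2,\qquad h_0=0,\qquad h_j=r^{j-1}\left\lceil\frac{B}{rN}\right\rceil\quad(1\le j\le K).$$
We require $gK<B$. An arriving packet has *class* $j$ if the position it would take in the reserve's queue lies in $(h_{j-1},h_j]$. Its class never changes. The reserve accepts it exactly when it currently stores fewer than $g$ packets of that class, over all ports. The reserve thus stores at most $gK$ packets. Since $h_K\ge B$, every packet has a class.

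```
Algorithm 1: Prudence
  x[i], y[i], q[i]: follower, reserve and real queue lengths

  ARRIVAL of a packet for port i:
      simulate the advisor
      if the follower accepts: x[i] ← x[i] + 1
      if the reserve accepts:  y[i] ← y[i] + 1
      if q[i] < max(x[i], y[i]): accept, else drop

  DEPARTURE:
      remove one packet from each nonempty real or simulated queue
```

### 3.3 Properties of Prudence

Write $X(\sigma)$ and $Y(\sigma)$ for the throughputs of the follower and the reserve. We first bound how well a small reserve competes against an optimum that has the whole buffer.

**Lemma 1.** *For every input, $OPT(\sigma)\le\big((1+1/r)B/g+r+1\big)\,Y(\sigma)$.*

The spacing $r$ between classes enters this bound additively. We can therefore take $r$ nearly as large as the target ratio and use few classes.

Next, the follower's rounding costs little memory, regardless of the number of ports.

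**Lemma 2.** *The follower satisfies $X(\sigma)\ge\theta F(\sigma)$ and stores at most $\theta B+5\sqrt B$ packets.*

**Lemma 3.** *If the follower and the reserve together never store more than $B$ packets, then Algorithm 1 never overflows and transmits at least $\max(X(\sigma),Y(\sigma))$ packets.*

These lemmas, with a modification for small buffers described in Appendix C, give the upper bound.

**Theorem 1.** *Let $\varepsilon>0$ satisfy $\lambda\le m$. For every advisor $F$, every input and all labels, Prudence satisfies*
$$\mathbb E[ALG(\sigma)]\ge\frac{F(\sigma)}{1+\varepsilon}\qquad\text{and}\qquad ALG(\sigma)\ge\frac{OPT(\sigma)}{R},$$
*where $R=O(z/\ln z)$ with an absolute constant. If $m\to\infty$ and $\lambda=m^{o(1)}$, then $R\le(1+o(1))\,z/\ln z$. The algorithm is deterministic whenever $B\ge100\lambda^2$. With the standard advisor, its competitive ratio is at most*
$$\min\big((1+\varepsilon)\eta^*,\,R\big)\ \le\ \min\big((1+\varepsilon)\rho\,\eta,\,R\big).$$

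**Corollary 1.** *For every fixed $\varepsilon>0$ and all $N,B\ge16$, a deterministic drop-tail algorithm has ratio at most $\min((1+\varepsilon)\eta^*,\,O(\log m/\log\log m))$. For $\varepsilon=0.015$ this is at most*
$$\min\big(1.7\,\eta,\ O(\log N/\log\log N)\big).$$

The proofs appear in Appendices B and C.

### 3.4 Practicality of Prudence

Prudence can use an oracle trained for Credence unchanged, and Credence itself can serve as the advisor. It needs more state, namely the group counters and the classes of the reserve's packets. We have not optimized constants or evaluated the algorithm experimentally.

## 4 Optimality

We ask three questions about Theorem 1. The answers hold for randomized drop-tail algorithms, and Appendix D contains the proofs.

***(Q1)** Can the factor $1+\varepsilon$ be removed?* Only at the price of linear robustness.

**Lemma 4.** *For $\varepsilon\ge0$, every $(1+\varepsilon)$-faithful algorithm has robustness at least $\min(\lambda,m)/36$, where $\lambda=\infty$ if $\varepsilon=0$.*

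For $B\ge N$, the robustness $N$ of Credence thus has the best possible order among algorithms that match LQD exactly.

***(Q2)** Can the same loss buy more robustness?* It cannot.

**Theorem 2.** *If $\lambda\le m$, every $(1+\varepsilon)$-faithful algorithm has robustness $\Omega(z/\ln z)$, with an absolute constant. If $m\to\infty$ and $\lambda=m^{o(1)}$, its robustness is at least $(1-o(1))\,z/\ln z$.*

Lemma 4 and Theorem 2 allow arbitrary labels, including complete traffic forecasts. Combining Theorems 1 and 2, for predictions of an optimal solution and any fixed consistency $c>1$, the optimal robustness is
$$(1+o(1))\,\frac{c}{c-1}\cdot\frac{\ln m}{\ln\ln m}.$$

***(Q3)** Can the ratio grow sublinearly in the error?* Not before the error reaches order $\ln m/\ln\ln m$.

**Theorem 3.** *Let $k\ge5$ and $L\ge1$ be integers with $(k^2L)^{L+3}\le m$. Every algorithm has a labeled input with $\eta\le\eta^*\le L+2$ on which its ratio is at least $(1-4/k)L$.*

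The tradeoff concerns the strict competitive ratio used in [1]. Appendix E shows that a large additive term removes the dependence of robustness on $\varepsilon$.

## 5 Related Work

The closest work is Credence [1], from which we take the model, the oracle and the error function. Kesselman and Mansour [9] introduced Harmonic and proved an $\Omega(\log N/\log\log N)$ lower bound for deterministic drop-tail algorithms without predictions. Their bound is the precursor of Theorem 2. Our reserve follows Harmonic in rationing memory by queue length. Its analysis refines the three-way partition of optimal packets used by Addanki et al. [2].

Balancing advice against a worst-case algorithm is a standard theme [10, 11]. Hsieh and Liang [7] obtain asymptotic robustness for a single preemptive FIFO queue. Their algorithm clears the buffer, which a drop-tail switch cannot do. Appendix E applies the perturbed-leader idea of Kalai and Vempala [8]; see [6] for low-switching methods in buffering.

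## 6 Future Research Directions

**Small buffers and small losses:** For $B<100\lambda^2$, our optimal bound may use randomness, and the deterministic tradeoff remains open. We also leave open the leading constant when $\varepsilon$ is polynomially small in $m$.

**Training the oracle:** Prudence can follow an oracle trained on optimal schedules. Whether such labels are as easy to learn as LQD's is an empirical question.

## 7 Conclusion

Following predictions exactly forces linear robustness. Giving up a factor $1+\varepsilon$ reduces the optimal robustness to $\Theta(z/\ln z)$. Prudence attains this bound while degrading linearly with the prediction error.

## A Model and Definitions

Inputs are finite and buffers start empty. In the arrival phase of a slot, unit packets arrive one at a time with their labels. In the departure phase, each nonempty FIFO queue transmits one packet. The model of [1] allows at most $N$ arrivals per slot. Our lower bounds respect this limit, and our upper bounds do not need it. Inputs are fixed independently of an algorithm's random choices.

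LQD accepts every packet and, on overflow, evicts one from a longest queue. The only external theorem we use is [4, Theorem 1]: $OPT(\sigma)\le1.6748\,LQD(\sigma)$ for every input and tie-breaking rule. It gives $\eta^*\le\rho\eta$.

**Observation 1.** *Let $S$ be a subset of the packets transmitted by an algorithm $A$, with any buffer size and possibly with push-out. Consider a switch that accepts exactly $S$. After every arrival phase, each of its queues is no longer than the number of packets of $S$ in the corresponding queue of $A$.*

*Proof.* Arrivals increase both quantities equally. A departure phase reduces the first by one unless it is zero, and reduces the second by at most one. ∎

A drop-tail switch has its largest occupancy within a slot at the end of the arrival phase. Hence we may take OPT to be drop-tail.

FollowLQD simulates LQD on its own input. It accepts a packet if there is room and its queue is shorter than the updated simulated queue. If its whole input can be accepted without overflow, the simulation never evicts and FollowLQD accepts everything. By Observation 1, the standard advisor therefore matches the throughput of any algorithm whose drops are predicted correctly. In particular, Theorem 1 makes Prudence $(1+\varepsilon)$-faithful.

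## B The Reserve: A Prediction-Free Building Block

**Proof of Lemma 1.** For the analysis, give each port $i$ a counter $w_i$, initially zero. Add $r$ whenever the reserve accepts a packet for $i$. In each departure phase with $w_i>0$, subtract one and *mark* that slot for port $i$. In total, $rY(\sigma)$ port–slot pairs are marked. By induction, $w_i\ge ry_i$ at all times, where $y_i$ is the reserve's queue length.

At most $Y(\sigma)$ packets of OPT are also accepted by the reserve. At most $rY(\sigma)$ are transmitted by OPT in a slot marked for their port. Let $O_j$ be the set of remaining packets of OPT that have class $j$. The reserve dropped all of them.

Cover the arrival slots of $O_j$ greedily by disjoint windows of $h_j$ slots. Each window begins at the earliest arrival slot not yet covered. We claim that a window contains at most $(1+1/r)B$ arrivals from $O_j$.

- For $j=1$, OPT accepts at most $B+N(h_1-1)\le(1+1/r)B$ packets in any $h_1$ consecutive slots.
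- For $j\ge2$, let $p\in O_j$ arrive for port $i$ in slot $t$. At that moment $y_i\ge h_{j-1}$, so $w_i\ge h_j$. Slots $t,\dots,t+h_j-1$ are therefore marked for $i$, and OPT transmits $p$ after them. All packets of $O_j$ arriving in a window are thus still stored by OPT when the window ends. There are at most $B$ of them.

In the first slot of a window, the reserve drops a class-$j$ packet, so it stores $g$ packets of that class. Their positions are at most $h_j$, so they all leave within the window. Different windows therefore account for disjoint sets of $g$ packets. If the reserve accepts $Y_j$ packets of class $j$, it follows that
$$|O_j|\le(1+1/r)\,B\,Y_j/g .$$
Summing over $j$ and adding $(r+1)Y(\sigma)$ proves the lemma. ∎

## C Analysis with Predictions

**Proof of Lemma 2.** The follower accepts $\lceil\theta i\rceil$ of the first $i$ packets in each group, so $X(\sigma)\ge\theta F(\sigma)$. Among any $c$ consecutive packets of a group, it accepts fewer than $\theta c+1$.

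Consider the advisor's buffer after the arrival phase of slot $t$. The stored packets of each group are consecutive in that group: packets of a low group leave together, and those of a high group leave in FIFO order. By Observation 1, the follower stores at most $\theta B+G$ packets, where $G$ is the number of groups represented in the advisor's buffer.

Stored low packets leave in slots $t,\dots,t+2H-1$, so they represent at most $2H$ groups.

Now take a stored high packet with departure slot $e\ge t$. It arrived no later than slot $e-2H$. If $e\ge t+H$, its queue currently has more than $H$ packets. Otherwise it arrived before slot $t-H$, and after the arrival phase of that slot its position was $e-(t-H)+1>H$. At each of these two moments, at most $B/H\le\sqrt B$ queues are longer than $H$. Hence
$$G\le2H+2\sqrt B\le5\sqrt B.\qquad∎$$

**Proof of Lemma 3.** We show by induction that $q_i=\max(x_i,y_i)$. An arrival raises the maximum by at most one, and is accepted exactly when it does. A departure applies the monotone map $v\mapsto\max(v-1,0)$ to all three lengths.

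Thus $\sum_i q_i\le\sum_i x_i+\sum_i y_i\le B$. Moreover, a real port transmits whenever either of its simulated copies does. ∎

Very small buffers need one more ingredient.

**Lemma 5.** *For every advisor, some deterministic drop-tail algorithm satisfies $ALG(\sigma)\ge F(\sigma)$ and is $2B$-robust.*

*Proof.* Call a slot *special* if the advisor starts it with an empty buffer and drops its first packet $p$. Copy the advisor's decisions, with two changes in each special slot. First, accept $p$. Second, skip the first advisor-accepted packet, if any, that goes to the port of $p$ or finds our buffer full.

We maintain that each slot starts with our queues no longer than the advisor's. Ordinary slots preserve this, and in a special slot both buffers start empty. If we skip a packet for the port of $p$, the queue lengths agree from then on. If we skip another packet for lack of room, the advisor is now full and accepts nothing more in that slot. Unless the first case occurs, $p$ is alone in its queue and leaves at the end of the slot. So the algorithm is feasible and the invariant holds.

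Each skip is offset by an extra acceptance, so $ALG(\sigma)\ge F(\sigma)$. Every slot with arrivals is special or contains a transmission by the advisor. There are thus at most $ALG(\sigma)+F(\sigma)\le2ALG(\sigma)$ such slots, and OPT accepts at most $B$ packets in each. ∎

**Proof of Theorem 1.** Put $\Lambda=\ln m/\ln z$, so that $z/\ln z=\lambda\Lambda$. Choose $r=\lceil z/\ln^2z\rceil$. Since $z>e$, we have $r\ge2$ and
$$\ln r\ge\ln z-2\ln\ln z\ge\tfrac14\ln z .$$
Hence $K\le4\Lambda+3$ and $r+1=O(\lambda\Lambda)$. We distinguish three cases.

*Case 1: $B\ge100\lambda^2$.* Run Algorithm 1 with $g=\lfloor(B/\lambda-5\sqrt B)/K\rfloor$. As $B\ge100$, we have $K\le\log_2B+3\le\sqrt B$. Therefore
$$gK\ge\frac B\lambda\Big(1-\frac{6\lambda}{\sqrt B}\Big)\ge\frac{2B}{5\lambda}>0 .$$
By Lemma 2, the two simulations store at most $\theta B+5\sqrt B+gK\le B$ packets. Lemmas 1–3 give both guarantees, with
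$$R=\frac{(1+1/r)\,\lambda K}{1-6\lambda/\sqrt B}+r+1. \tag{1}$$

*Case 2: $\lambda K\le B<100\lambda^2$.* Replace the follower by a randomized one. Store each packet accepted by the advisor in its lowest-numbered free memory cell until departure. Choose $b=\lfloor B/\lambda\rfloor$ of the $B$ cells uniformly at random in advance. The follower accepts the packets placed in the other cells.

Then $\mathbb E[X(\sigma)]\ge\theta F(\sigma)$, and by Observation 1 the follower stores at most $B-b$ packets. Take $g=\lfloor b/K\rfloor=\lfloor B/(\lambda K)\rfloor\ge B/(2\lambda K)$. Lemmas 1 and 3 give the guarantees with $R=3\lambda K+r+1$.

*Case 3: otherwise.* Here $B<\lambda K$, and Lemma 5 gives $R=2B<2\lambda K$.

In all cases $R=O(\lambda(\Lambda+1))$, and so far we have not used $\lambda\le m$. That assumption gives $z\le m^2$, hence $\Lambda\ge1/2$ and $R=O(z/\ln z)$.

If $m\to\infty$ and $\lambda=m^{o(1)}$, then $\lambda/\sqrt B\to0$, so Case 1 eventually applies. Also $\Lambda\to\infty$, $r\to\infty$, $K=(1+o(1))\Lambda$ and $r=o(z/\ln z)$. Equation (1) becomes $R=(1+o(1))\,z/\ln z$.

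Finally, for the standard advisor, $OPT(\sigma)=\eta^*F(\sigma)\le(1+\varepsilon)\eta^*\,\mathbb E[ALG(\sigma)]$ and $\eta^*\le\rho\eta$. ∎

**Proof of Corollary 1.** Use Case 1 when $B\ge100\lambda^2$. Otherwise use Lemma 5, whose robustness $2B<200\lambda^2$ is constant. For the last claim, $1.015\cdot1.6748<1.7$. ∎

## D Lower Bounds

**Proof of Lemma 4.** Let $n=\lfloor m/2\rfloor$ and $h=\lceil B/n\rceil$. Then $2\le h\le3B/(2n)\le4B/m$. The input $\sigma$ consists of periods $0,1,2$, each of $2h$ slots.

- In period 0, send $B$ packets to port 0, at most $2n$ per slot.
- In each of periods 1 and 2, send two packets to each of ports $1,\dots,n$ in each of the first $h-2$ slots. In slot $h-1$, the *peak*, send $B-n(h-2)\in(n,2n]$ packets, one or two to each of these ports.

Periods 1 and 2 each bring $P=B+n(h-2)\le2B$ packets. Without drops, queues $1,\dots,n$ never exceed length $h$, and together hold exactly $B$ packets at the peak.

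*LQD transmits at least $P$ packets during each of these two periods.* It evicts only when $B+1$ packets occupy at most $n+1$ queues, so an eviction never empties a queue. It therefore transmits at least $n(h-2)$ packets in the period before the peak.

Its buffer is full after the peak arrivals. This is clear if the period has no eviction. After an eviction, every arrival phase up to the peak ends with a full buffer, because at least $n+1$ packets arrive per slot and at most $n+1$ leave.

After the peak arrivals, queue 0 has at most $h$ packets. Otherwise it would have been the unique longest queue throughout the period, and the other queues would hold $B$ packets in addition to it. So all $B$ stored packets leave before the period ends. This proves the claim, and $LQD(\sigma)\ge2P$.

*A drop-tail algorithm pays twice for period 0.* Suppose it accepts $Z$ packets in period 0. At the peak of period $i$, it still stores at least $Z-(2i+1)h$ of them. Before that peak it transmits at most $n(h-2)$ packets of period $i$. It thus accepts at most $P-Z+(2i+1)h$ packets of that period. Summing gives $ALG(\sigma)\le2P-Z+8h$.

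Under labels witnessing faithfulness, $\mathbb E[ALG(\sigma)]\ge2P(1-1/\lambda)$. Hence
$$\mathbb E[Z]\le8h+2P/\lambda\le B\,(32/m+4/\lambda).$$
Now stop the input after period 0 and keep its labels. The optimum is $B$, while the algorithm obtains $\mathbb E[Z]\le36B/\min(\lambda,m)$. ∎

Theorems 2 and 3 share one construction. Fix integers $k\ge5$ and $L\ge1$ and a real $\lambda\ge1$. Put $s=\lceil k^2\lambda L\rceil$ and assume $s^{L+3}\le m$. Define
$$u=\lfloor B/s^{L+2}\rfloor\ge s,\qquad P=us^{L+2},\qquad\text{so that}\quad P\le B\le(1+1/s)P .$$
Let $n_0=1$, let $n_j=s^{j+1}$ for $1\le j\le L+1$, and let $d_j=P/n_j$. Note that $d_j\ge d_{L+1}=u$.

Give each level $j\in\{0,\dots,L\}$ its own $n_j$ ports. This uses at most $s^{L+2}\le N$ ports. A *level-$j$ burst* lasts $u$ slots. In each slot it spreads $s^{L+2}$ packets evenly over the ports of its level. It contains $P$ packets. If accepted entirely into empty queues, it is transmitted within $d_j$ slots of its start.

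**Lemma 6.** *Fix a labeling of the burst of each level. Suppose an algorithm accepts, in expectation, at least $(1-1/\lambda)P$ packets of an initial level-0 burst. Then on some continuation by these bursts its ratio is at least $(1-4/k)\lambda L$. In this input, any two level-$j$ bursts start at least $d_j$ slots apart.*

*Proof.* Let $\tau=k/((k-2)\lambda L)$. Then $s\tau\ge k^3/(k-2)\ge k(k+2)$.

**The input.** We build a tree of bursts in chronological order, rooted at the initial burst. For a burst $v$, let $t_v$ be its first slot and $a_vP$ the expected number of its packets that the algorithm accepts. A nonroot burst is *heavy* if $a_v>\tau$. The number of children of $v$ is
$$c_v=\begin{cases}s&\text{if $v$ is the root},\\ \lceil ka_v/\tau\rceil&\text{if $v$ is heavy and its level is below }L,\\ 0&\text{otherwise.}\end{cases}$$
If $v$ has level $j$, its children have level $j+1$ and start in slots $t_v+u+id_{j+1}$ for $0\le i<c_v$. The *span* of $v$ is $[t_v,\ t_v+u+c_vd_{j+1})$, which has length at most $(c_v+1)d_{j+1}$.

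For heavy $v$,
$$c_v+1\le(k+2)a_v/\tau\le sa_v/k\le s. \tag{2}$$
So the span of every nonroot level-$j$ burst lies in $I_v=[t_v,t_v+d_j)$. The intervals $I_v$ of siblings are disjoint and lie in their parent's span, after its arrivals. This gives the claimed spacing.

Each $a_v$ depends only on the input up to the end of $v$. The construction uses expectations and not random outcomes, so it defines one fixed input.

**No level-$L$ burst is heavy.** By (2), during the span of a heavy level-$j$ burst $v$, its ports transmit at most
$$n_j(c_v+1)d_{j+1}=(c_v+1)P/s\le a_vP/k$$
packets. During the root's span, the root's port transmits at most $(s+1)d_1\le2P/s$ packets.

Suppose some level-$L$ burst is heavy. Its nonroot ancestors are heavy too, and its last arrival phase lies in its own span and in the span of every ancestor. The expected occupancy after that phase exceeds
$$P\Big(1-\frac1\lambda-\frac2s+\Big(1-\frac1k\Big)L\tau\Big)=P\Big(1-\frac2s+\frac1{(k-2)\lambda}\Big)\ge P\Big(1+\frac1s\Big)\ge B .$$
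This is impossible. Hence every leaf has $a_v\le\tau$.

**Counting.** Let the tree have $\ell\ge s$ leaves and $M$ nonroot bursts. Every heavy burst has at least $k$ children, so $M-\ell\le M/k$ and $M\le\ell k/(k-1)$. Consequently
$$\sum_{v\text{ heavy}}a_v\le\frac\tau k\sum_{v\text{ heavy}}c_v\le\frac{\tau M}{k}\le\frac{\tau\ell}{k-1}.$$
The leaves contribute at most $\tau\ell$ to $\sum_v a_v$. The root contributes at most $1\le\ell/s\le\tau\ell/(k-1)$. Thus
$$\mathbb E[ALG(\sigma)]\le P\tau\ell\,\frac{k+1}{k-1}.$$
The intervals $I_v$ of the leaves are pairwise disjoint. Accepting exactly the leaves is therefore feasible, and $OPT(\sigma)\ge\ell P$. The ratio is at least
$$\frac{(k-1)(k-2)}{k(k+1)}\,\lambda L\ge\Big(1-\frac4k\Big)\lambda L.\qquad∎$$

**Proof of Theorem 2.** LQD transmits all of a lone level-0 burst. Faithfulness therefore supplies labels that satisfy the hypothesis of Lemma 6. Label the other levels arbitrarily. For $k\ge5$, take
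$$L=\left\lfloor\frac{\ln m}{\ln(2k^2z)}\right\rfloor-3 .$$
If $L\ge1$, then $L\le\ln m$ gives $s\le2k^2z$, so $s^{L+3}\le m$ and the lemma applies.

Recall that $\Lambda=\ln m/\ln z$ and $z/\ln z=\lambda\Lambda$. If $\Lambda\ge40$, choose $k=5$. Since $\ln(50z)\le5\ln z$, we get $L\ge\Lambda/5-4\ge\Lambda/10$, and the robustness is at least $\lambda\Lambda/50$. If $\Lambda<40$, Lemma 4 gives robustness at least $\lambda/36\ge\lambda\Lambda/1440$.

For the sharp bound, choose $k=\lceil\ln\ln m\rceil$. Then $\ln(2k^2)=o(\ln z)$, and $\lambda=m^{o(1)}$ implies $\Lambda\to\infty$. Hence $L=(1-o(1))\Lambda$, and Lemma 6 gives $(1-o(1))\lambda\Lambda$. ∎

**Proof of Theorem 3.** Apply Lemma 6 with $\lambda=1$, where its hypothesis always holds. Label the first $\lfloor P/(L+1)\rfloor$ packets of each burst *accept* and the rest *drop*.

By the spacing of the bursts, a switch with unlimited memory that accepts everything holds packets of at most one burst per level at a time. By Observation 1, the packets labeled *accept* fit in memory $P\le B$, so the standard advisor accepts them all. Since $P\ge L(L+2)$,
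$$\eta\le\eta^*\le\frac{P}{\lfloor P/(L+1)\rfloor}\le L+2 .$$
Lemma 6 gives the stated ratio. ∎

## E Additional Results

An additive term allows an arbitrarily small multiplicative loss without increasing the order of the robustness.

**Observation 2.** *Let $F$ be an advisor, and let $A$ be the algorithm of Corollary 1 with $\varepsilon=1$. For every $\gamma\in(0,1)$, some randomized drop-tail algorithm satisfies*
$$\mathbb E[ALG(\sigma)]\ge(1-\gamma)\max(F(\sigma),A(\sigma))-W,\qquad W=\lceil(B^2+1)/\gamma\rceil .$$

*Proof.* Draw $U$ uniformly from $\{-W+\frac12,\dots,W-\frac12\}$. Let $f$ and $a$ be the current acceptance counts of $F$ and $A$. The *leader* is $F$ if $f+U>a$, and $A$ otherwise.

For each packet, copy the decision of the algorithm that leads just before its arrival. After each change of leader, however, drop all packets until $B$ departure phases have passed. This empties the buffer, so the algorithm is feasible by Observation 1. Each pause forgoes at most $B^2$ of the leader's acceptances.

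Let $V=\max(F(\sigma),A(\sigma))$. The potential $\max(f+U,a)$ grows by at least $V-W$ in total. On each packet it grows by the leader's gain, plus at most one if the leader changes. With $C$ changes of leader,
$$ALG(\sigma)\ge V-W-(B^2+1)C .$$
The difference $f-a$ changes at most $2V$ times. Each such step changes the leader for at most one of the $2W$ values of $U$. Hence $\mathbb E[C]\le V/W$, which proves the claim. ∎
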